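# Infinite-Horizon Feasibility in Linear MPC Remains PSPACE-Complete under Constraint Tightening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) schemes that use inexact solvers obtain their guarantees by tightening the constraints. We ask whether tightening can also free the cost of certification from the prediction horizon. Consider a stabilizable discrete-time linear system, bounded polytopic constraints, and an initial state, all with rational data. The task is to tell whether the constraints, shrunk by a factor $\alpha>1$, can be satisfied forever, or whether even the original constraints cannot. We prove that this task is PSPACE-complete. It remains so for $\alpha\ge n^c$, where $n$ is the state dimension and $c>0$ is a small absolute constant. Hardness holds for stable, minimal, single-input single-output plants with two-sided bounds, and for finite horizons written in binary. Unless PSPACE equals the polynomial hierarchy, states this deep inside the feasible set need not belong to any control invariant set with a short piecewise-linear description. Unless PSPACE has polynomial-size circuits, unlimited offline work on the plant does not yield a polynomial-size feasibility test.

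## I. Introduction

A predictive controller for a safety-critical plant must come with a certificate that the constraints will hold at all future times. A solver stopped after finitely many iterations does not provide one by itself. The usual remedy is *constraint tightening*: part of the feasible set is given up, and the resulting margin absorbs the errors of the solver [1]–[3].

Ferranti and Keviczky [1] combine tightening with a splitting of the prediction horizon. Each worker handles one stage, so the size of its subproblem does not depend on the horizon $N$. Their certificate starts from a strictly feasible trajectory, and the total effort still grows with $N$. The horizon, however, is not part of the plant. The horizon needed to reach most of the maximal feasible set can be exponential in the length of the plant's description.

Since all the stages are identical, one may hope that enough tightening removes this dependence. Coarse time grids, low-dimensional input parametrizations, and large terminal sets all trade feasible states for a smaller problem. This paper asks whether any such trade can work for every linear plant.

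**Contribution.** We show that it cannot, under standard complexity assumptions. Let $\mathcal F$ be the set of states from which the constraints can be satisfied forever.

1. For stabilizable plants with bounded polytopic constraints and rational data, separating $\alpha^{-1}\mathcal F$ from the complement of $\mathcal F$ is PSPACE-complete. Hardness holds for $\alpha\ge n^c$, with a small absolute constant $c>0$, and for stable single-input single-output plants (Theorem 2).
2. Unless PSPACE equals the polynomial hierarchy, polynomial-size invariant sets described by linear inequalities, Boolean operations, and a bounded number of quantifier blocks cannot certify all of $n^{-c}\mathcal F$ (Corollary 1).
3. Hardness persists, in the sense of circuit size, when the plant is fixed in advance and only the state is supplied online (Theorem 3).

The plant is deterministic and the problem is convex. The difficulty comes from separated time scales. A lightly damped mode can change its amplitude only slowly, so the controller must commit to it before the next half-period reverses its sign. This acts like a bet on a fair coin. A bank of such modes simulates a game against chance with many rounds.

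**Related work.** Tightening rules for inexact MPC are developed in [1]–[3]. Exact reachability with polytopic inputs is at least as hard as the Positivity problem for linear recurrences [4]; see [5] for continuous time. Verifying control invariance of a polytope is coNP-complete, and computing the maximal control invariant set exactly is coNP-hard [6]. These results concern exact answers and do not address a margin. Inapproximability is known for static set-containment problems [7], and sums of oscillating modes give NP-hardness without any input [8]. Earlier PSPACE-completeness results for dynamic problems use discrete variables [9], chance moves [10], or rounding in the dynamics [11]. None of these is present here.

Our reduction starts from the theorem of Condon, Feigenbaum, Lund, and Shor on games against chance [12]. It borrows three further ideas. Betting strategies represent game values, as in [13]. The recursion in Lemma 2 is a martingale analogue of the construction of McGehee, Pigno, and Smith [14]. Independent signs are replaced by oscillations with widely separated frequencies, as in Bourgain's transference argument [15]. The polynomial-space upper bound is a gridding argument of the kind used for perturbed systems in [16].

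**Outline.** Section II states the problem. Section III derives a hard hedging problem, and Section IV realizes it with a linear plant. Section V gives the main results, and Section VI concludes. The longer proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $\mathbf 1$ for a vector of ones. Vector inequalities hold componentwise. Rational numbers are encoded in binary. PH is the polynomial hierarchy, and P/poly is the class of languages with polynomial-size circuits [17].

A function $F:\{\pm1\}^d\to\mathbb R$ is identified with its multilinear expansion $\sum_S F_S\,s_S$, where $s_S:=\prod_{j\in S}s_j$. On $[-1,1]^d$ this polynomial takes values between the minimum and the maximum of $F$. It is Lipschitz in each coordinate with constant $\max|F|$.

## II. Problem Formulation

Consider the system and the constraints

$$x_{t+1}=Ax_t+Bu_t,\qquad x_0=x_{\rm init},\tag{1}$$

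$$Cx_t+Du_t\le\mathbf 1,\tag{2}$$

with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$.

**Assumption 1.** The data are rational, the pair $(A,B)$ is stabilizable, and the set $\{(x,u):Cx+Du\le\mathbf 1\}$ is bounded.

The MPC problem with horizon $N$ imposes (2) for $t=0,\dots,N-1$, together with a terminal constraint $x_N\in\mathcal X_N$, where $0\in\mathcal X_N$. Its cost does not affect feasibility and plays no role below.

A set $\mathcal S$ is *control invariant* if every $x\in\mathcal S$ admits an input $u$ with $Cx+Du\le\mathbf 1$ and $Ax+Bu\in\mathcal S$. The largest such set is

$$\mathcal F:=\{x_{\rm init}:\text{some trajectory of (1) satisfies (2) for all }t\ge0\}.$$

### A. Tightened feasibility

Tightening by a factor $\alpha>1$ replaces (2) with

$$Cx_t+Du_t\le\alpha^{-1}\mathbf 1.\tag{3}$$

By linearity, (3) can be satisfied forever exactly when $x_{\rm init}\in\alpha^{-1}\mathcal F$.

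**Problem 1.** The input is $(A,B,C,D,x_{\rm init})$, satisfying Assumption 1, and a rational $\alpha>1$. It is promised that one of the following holds:

- **(T)** $x_{\rm init}\in\alpha^{-1}\mathcal F$, so the tightened constraints are feasible;
- **(I)** $x_{\rm init}\notin\mathcal F$, so the original constraints are infeasible.

Decide which one holds.

Any sound certification method that succeeds on all of $\alpha^{-1}\mathcal F$ solves Problem 1. A larger $\alpha$ makes the problem easier.

### B. Overview of the approach and terminology

Our hard instances are *modal plants*. By this we mean that:

- there is one input $u$ and one output $y=C_yx$;
- $A$ is block diagonal, with scalar blocks and $2\times2$ scaled rotations, and $\|A\|<1$;
- $(A,B)$ is controllable and $(A,C_y)$ is observable;
- the constraints are $\|x\|_\infty\le1$, $|u|\le1$, and $|y|\le1$.

The reduction has three steps. First, we build a game whose value is either $1$ or at most $1/K$. Second, we turn this gap in expected value into a gap in a worst-case quantity, because constraints must hold at every instant. Third, we build a modal plant whose free response runs through all plays of the game, and whose forced response represents the possible bets on its coins.

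## III. Reformulation as a Hedging Problem

### A. Games and hedges

A *game* has $d$ ordered moves $s_1,\dots,s_d\in\{\pm1\}$. The moves in a set $R\subseteq\{1,\dots,d\}$ are fair coins, and a player chooses the others. A *strategy* is a probability distribution on $\{\pm1\}^d$ under which each coin is fair given all earlier moves.

The *value* $\operatorname{val}(g)$ of a payoff $g$ is its largest expectation over all strategies. It is obtained by backward induction. Put $g^{(d)}:=g$. Let $g^{(j-1)}$ be the average of $g^{(j)}$ over $s_j$ if $j\in R$, and its maximum over $s_j$ otherwise. Then $\operatorname{val}(g)=g^{(0)}$.

A *hedge* is a function of the form

$$h(s)=\sum_{j\in R}s_j\,b_j(s_1,\dots,s_{j-1}),\tag{4}$$

with arbitrary real functions $b_j$. It is the total gain from staking $b_j$ on coin $j$. Every hedge has expectation zero under every strategy.

### B. A hard game with a sparse payoff

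We use the characterization of PSPACE by random debate systems, in its form for stochastic satisfiability.

**Theorem 1** ([12]). *There is a constant $\eta\in(0,1)$ for which the following problem is PSPACE-hard. The input is a game and a 3-CNF formula in its moves. The payoff is the fraction of satisfied clauses. Decide whether the value is $1$ or at most $1-\eta$.*

We need a much smaller value in the second case. We also need few monomials, since they will become modes of the plant.

**Lemma 1.** Take an instance of Theorem 1, and an integer $K\ge144$ that is at least its length. In time $K^{O(1)}$ one can compute a game and the multilinear expansion of a payoff $g$ such that:

- $0\le g\le1$, and $g$ has degree $O(\log K)$ and $K^{O(1)}$ monomials;
- $\operatorname{val}(g)=1$ if the instance has value $1$;
- $\operatorname{val}(g)\le1/K$ if the instance has value at most $1-\eta$.

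*Proof.* See Appendix I.

### C. From expected values to worst-case bounds

A small value does not make $g$ uniformly close to a hedge. After a lucky sequence of coins, the player may be free to choose between the payoffs $0$ and $1$, and no bet can anticipate that choice. We therefore play the game $K$ times in succession, with moves $s=(s^1,\dots,s^K)$ and payoff

$$f(s):=\sum_{i=1}^K g(s^i)\in[0,K].\tag{5}$$

We call $f$ *hedgeable* if some hedge $h$ satisfies $0\le f+h\le4$ on every play. We call it *unhedgeable* if every hedge $h$ satisfies $\max_s(f+h)(s)\ge K$.

**Lemma 2.** Let $0\le g\le1$ and $K\ge2$. If $\operatorname{val}(g)=1$, then $f$ is unhedgeable. If $\operatorname{val}(g)\le1/K$, then $f$ is hedgeable.

*Proof.* See Appendix II.

*Remark 1.* In the second case, the bettor insures the accumulated error against a win in the next repetition. The insurance is cheap because a win is unlikely. When a win does occur, the payout cancels the old error, so errors do not add up even on the luckiest play.

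## IV. Realization by a Linear Plant

In this section $K\ge144$ is an integer, and $f:\{\pm1\}^d\to[0,K]$ is a payoff for a game with coin set $R$. Write $\cos\varphi:=(\cos\varphi_1,\dots,\cos\varphi_d)$. We assume that we are given a set $\Omega\subseteq\{-1,0,1\}^d$ and rational numbers $p_k$ such that

$$P(\varphi):=\sum_{k\in\Omega}p_k\cos\langle k,\varphi\rangle\quad\text{satisfies}\quad|P(\varphi)-f(\cos\varphi)|\le1\ \text{ for all }\varphi\in\mathbb R^d.\tag{6}$$

Since the cosine is even, we may take the last nonzero entry of each nonzero $k\in\Omega$ to be $+1$. An exact representation follows from the identity

$$\prod_{j\in S}\cos\varphi_j=2^{-|S|}\sum_{k\in\{\pm1\}^S}\cos\langle k,\varphi\rangle.\tag{7}$$

The tolerance in (6) is used only in Theorem 3.

### A. Construction of the plant

Define the time scales

$$\epsilon:=(10dK)^{-2},\qquad\tau_j:=\epsilon^{2(d-j)+1},\quad j=0,\dots,d.$$

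Thus $\tau_d=\epsilon$ and $\tau_{j-1}=\epsilon^2\tau_j$. For $j=1,\dots,d$, put

$$\theta_j:=2\arctan\tau_j,\qquad\zeta_j:=e^{\mathrm i\theta_j}=\frac{1+\mathrm i\tau_j}{1-\mathrm i\tau_j},\qquad\beta_j:=\epsilon\tau_j.$$

The real and imaginary parts of $\zeta_j$ are rational, and

$$\tau_j\le\theta_j\le2\tau_j,\qquad\sum_{i=0}^{j-1}\tau_i\le2\epsilon^2\tau_j,\qquad\sum_{i=j}^{d}\frac1{\tau_i}\le\frac2{\tau_j}.\tag{8}$$

Move $j$ is represented by the signal $\cos(\theta_jt)$, so earlier moves oscillate more slowly. We write $\theta:=(\theta_1,\dots,\theta_d)$. With $\rho:=1-\tau_0$, define the envelope

$$a(t):=4(\rho^t-\rho^{2t})=1-(1-2\rho^t)^2.$$

It satisfies $a(0)=0$, $0\le a(t)\le1$, and $|a(t+1)-a(t)|\le4\tau_0$.

The plant consists of modes $z_{t+1}=\lambda z_t+\kappa u_t$. A complex mode is stored as two real states. The output $y_t$ is the sum of the real parts of all the modes.

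| Mode | $\lambda$ | $\kappa$ | $z_0$ |
|---|---|---|---|
| Resonator, for $j\in R$ | $(1-\beta_j)\zeta_j$ | $2\beta_j\zeta_j$ | $0$ |
| First source, for $k\in\Omega$ | $\rho\prod_j\zeta_j^{k_j}$ | $\epsilon\tau_0/n$ | $4p_k$ |
| Second source, for $k\in\Omega$ | $\rho^2\prod_j\zeta_j^{k_j}$ | $\epsilon\tau_0/n$ | $-4p_k$ |

Here $n\le2d+4|\Omega|$ is the real state dimension. The sources with $k=0$ are real and use one state each. The small input gain of the sources serves only to make the plant controllable.

Write the state of resonator $j$ as $\zeta_j^tZ_j(t)$. Its amplitude obeys

$$Z_j(t+1)=(1-\beta_j)Z_j(t)+2\beta_j\zeta_j^{-t}u_t,\qquad Z_j(0)=0.\tag{9}$$

If $|u_t|\le U$ for all $t$, then

$$|Z_j(t)|\le2U,\qquad|Z_j(t+1)-Z_j(t)|\le4\beta_jU.\tag{10}$$

The forced response of each source is at most $\kappa U/(1-\rho)=\epsilon U/n$ in modulus. Hence

$$y_t=a(t)P(\theta t)+\sum_{j\in R}\operatorname{Re}\big(\zeta_j^tZ_j(t)\big)+\delta_t,\qquad|\delta_t|\le\epsilon U.\tag{11}$$

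### B. Correspondence between inputs and hedges

The next two lemmas show that choosing a bounded input is, up to a small error, the same as choosing a hedge.

**Lemma 3.** There are times $T(s)<2/\tau_0$, one for each $s\in\{\pm1\}^d$, with the following property. For every input sequence with $|u_t|\le K^2$, there is a hedge $h$ such that

$$|y_{T(s)}-f(s)-h(s)|\le2\quad\text{for all }s.$$

*Proof.* See Appendix III.

**Lemma 4.** Let $h$ be a hedge with $|h|\le K$. The input $u_t:=a(t)\,h(\cos(\theta t))$ satisfies $|u_t|\le K$ and

$$\big|y_t-a(t)\,(f+h)(\cos(\theta t))\big|\le2\quad\text{for all }t\ge0.$$

*Proof.* See Appendix IV.

*Remark 2.* Lemma 3 applies to every bounded input sequence, including one planned with full knowledge of the future. The stake on coin $j$ is independent of $s_j,\dots,s_d$ because the amplitude $Z_j$ barely moves while those signs run through their values.

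### C. Normalization of the constraints

We now divide the states and the input by $K^2$, multiply the output by $2/K$, and impose unit bounds on all three.

**Lemma 5.** The normalized system is a modal plant that depends only on $(d,R,K,\Omega)$. The plant, its initial state, and an integer $N_0$ can be computed in time polynomial in $d$, $K$, $|\Omega|$, and the bit length of the $p_k$. They have the following properties.

1. If $f$ is hedgeable, some trajectory satisfies (3) with $\alpha=K/12$ for all $t$, and rests at the origin from time $N_0$ on.
2. If $f$ is unhedgeable, every trajectory violates (2) before time $N_0$.

*Proof.* See Appendix V.

## V. Complexity of Certification

We begin with the upper bound. It uses the distinction in [1] between *local* predictions, which satisfy the dynamics only approximately, and the *consolidated* prediction, which satisfies them exactly.

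**Lemma 6.** Problem 1 can be solved in polynomial space.

*Proof.* See Appendix VI.

**Theorem 2.** *Problem 1 is PSPACE-complete under deterministic polynomial-time reductions. There is an absolute constant $c>0$ such that it remains PSPACE-hard for modal plants with $\alpha\ge n^c$.*

*The reduction also produces an integer $N_0$, written in binary. For every $N\ge N_0$ and every terminal set containing the origin, the tightened MPC problem is feasible in case (T), and the original MPC problem is infeasible in case (I).*

*Proof.* Membership is Lemma 6. For hardness, take an instance of Theorem 1, and let $K$ be the larger of its length and $144$. Construct $g$ by Lemma 1 and $f$ by (5).

The payoff $f$ has $K^{O(1)}$ monomials of degree $O(\log K)$. By (7), we can compute an exact representation (6) with $|\Omega|=K^{O(1)}$. Lemma 5 then gives a modal plant with $n\le K^{c_1}$, for an absolute constant $c_1$. With $c:=1/(2c_1)$,

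$$\alpha=K/12\ge\sqrt K\ge n^c.$$

By Lemmas 1, 2, and 5, an instance of value $1$ gives case (I), and an instance of value at most $1-\eta$ gives case (T). PSPACE is closed under complement, so the orientation does not matter. The finite-horizon statement also follows from Lemma 5. ∎

*Remark 3.* Taking $K\ge12\alpha$ shows hardness for every fixed $\alpha>1$. The output constraint can also be absorbed into the state box, by using $y$ in place of the real part of one mode as a state coordinate. Lemma 3 does not use the state bounds, so hardness holds for stable controllable plants with only $\|x\|_\infty\le1$ and $|u|\le1$.

*Remark 4.* With a polytopic terminal set, feasibility at horizon $N$ is a linear program, solvable in time polynomial in $N$. Theorem 2 excludes, unless P $=$ PSPACE, a test whose total work is polynomial in the data and in $\log N$. This applies however the work is divided among parallel workers.

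### A. Certificates based on invariant sets

A standard way to certify a state without listing a trajectory is to exhibit a control invariant set that contains it. NP-hardness would leave open that a small such set always exists and is merely hard to find or to verify. PSPACE-hardness rules this out, unless PSPACE $=$ PH.

A *linear description of level $q$* is a Boolean combination of rational linear inequalities, preceded by at most $q$ blocks of quantifiers over auxiliary real variables. Level one already includes polytopes, their projections and finite unions, sets with mixed-binary linear representations, and sublevel sets of ReLU networks.

**Corollary 1.** *Assume that PSPACE $\ne$ PH. Fix a level $q$ and a polynomial $\pi$. There are infinitely many pairs of a modal plant and a state $x_{\rm init}\in n^{-c}\mathcal F$ with the following property. No control invariant set containing $x_{\rm init}$ has a linear description of level $q$ and length at most $\pi(\ell)$, where $\ell$ is the bit length of the pair.*

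*Proof.* Suppose otherwise. Given an instance from Theorem 2, guess a description $\Psi$ of length at most $\pi(\ell)$, and check the sentence

$$\Psi(x_{\rm init})\ \wedge\ \forall x\,\exists u\,\Big[\Psi(x)\Rightarrow\big(Cx+Du\le\mathbf 1\ \wedge\ \Psi(Ax+Bu)\big)\Big].$$

In case (I), no guess passes. In case (T), some guess passes, apart from finitely many instances that can be stored in a table. Sentences of linear real arithmetic with a bounded number of quantifier blocks can be decided in PH [19]. A PSPACE-hard problem would therefore lie in PH. ∎

*Remark 5.* Corollary 1 also covers invariant sets in the joint space of the plant state and a controller memory, such as a warm start. Projecting out the memory gives a control invariant set and adds one quantifier block.

### B. Unlimited offline computation

In Theorem 2 the plant varies with the instance. In practice it is known in advance, and one might precompute a fast feasibility test for it. The next result places the whole instance in the initial state.

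**Theorem 3.** *Let $\mathcal L$ be a PSPACE-complete language. There is a constant $c'>0$ with the following property. For every $K\ge144$, there exist a modal plant of bit length $K^{O(1)}$ and a circuit of size $K^{O(1)}$ that maps each word $w$ of length $K$ to a rational state $x(w)$, such that*

$$w\notin\mathcal L\ \Rightarrow\ x(w)\in n^{-c'}\mathcal F,\qquad w\in\mathcal L\ \Rightarrow\ x(w)\notin\mathcal F.$$

*Consequently, unless PSPACE $\subseteq$ P/poly, no polynomial-size circuits separate $n^{-c'}\mathcal F$ from the complement of $\mathcal F$ for these plants, on rational states of polynomial bit length.*

*Proof.* See Appendix VII. The plants are shown to exist by a probabilistic argument.

## VI. Conclusions

Certifying infinite-horizon feasibility with a margin is PSPACE-complete for stabilizable linear systems with bounded polytopic constraints. Stability, a single input, and tightening by a small power of the dimension do not change this. Under the stated complexity assumptions, short piecewise-linear invariant sets and offline preprocessing do not help in general either.

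The hard plants have lightly damped modes on exponentially separated time scales, and the relevant horizons are exponentially long. The results therefore say nothing against fast methods for well-damped plants or moderate horizons. They concern certification, and give no lower bound on the per-sample cost of a controller that comes without a certificate. We have not determined the largest exponent $c$ for which PSPACE-hardness holds.

## Appendix I: Proof of Lemma 1

We use two facts about expander graphs [18, Theorems 3.6 and 8.2].

- For every fixed $\gamma>0$, powers of the Margulis graphs give explicit regular multigraphs of constant degree on any square number of vertices, whose nontrivial normalized eigenvalues have modulus at most $\gamma$.
- In such a graph, an $r$-step random walk from a uniform vertex stays inside a set of density $\beta$ with probability at most $(\beta+\gamma)^r$.

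Play the given game $L:=\lceil2\eta^{-2}\ln(2K)\rceil$ times in succession, on fresh variables. Let $Q$ be the total number of clauses, and let $\bar\sigma$ be the fraction of them that a play satisfies. List each clause $Q$ times. On the $Q^2$ entries, place an expander with $\gamma=\eta/4$ and constant degree $\Delta$.

Put $r:=\lceil4\eta^{-1}\ln(2K)\rceil$. Define $g$ as the fraction of $r$-step walks whose clauses are all satisfied. There are $Q^2\Delta^r=K^{O(1)}$ walks, and each involves at most $3(r+1)$ variables. This gives the bounds on the degree, the number of monomials, and the running time.

If the instance has value $1$, the player can satisfy every clause of every copy almost surely. Hence $\operatorname{val}(g)=1$.

Otherwise, fix any strategy. Given the earlier copies, the satisfied fraction in each copy lies in $[0,1]$ and has conditional expectation at most $1-\eta$. The Azuma–Hoeffding inequality gives

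$$\Pr[\bar\sigma>1-\eta/2]\le e^{-L\eta^2/2}\le\frac1{2K}.$$

On all other plays, $g\le(1-\eta/4)^r\le1/(2K)$. Hence $\operatorname{val}(g)\le1/K$. ∎

## Appendix II: Proof of Lemma 2

If $\operatorname{val}(g)=1$, playing optimally in each repetition gives $\mathbb E f=K$. Since $\mathbb E h=0$ for every hedge, $\max(f+h)\ge K$.

Now let $\operatorname{val}(g)\le1/K$, and consider a single repetition. Put $v_j:=1-g^{(j)}\in[0,1]$, so that $v_0\ge1-1/K$. At a move of the player, $v_j\ge v_{j-1}$. At a coin, $v_{j-1}$ is the average of $v_j$ over $s_j$. Define $M_0:=1$ and

$$M_j:=\begin{cases}M_{j-1}\,v_j/v_{j-1}&\text{if move $j$ is a coin and }v_{j-1}>0,\\ M_{j-1}&\text{otherwise.}\end{cases}$$

By induction, $0\le M_j\le v_j/v_0$. In the case $v_{j-1}=0$, the induction hypothesis gives $M_j=M_{j-1}=0$.

The increment $M_j-M_{j-1}$ vanishes at moves of the player. At a coin it has average zero over $s_j$, so it equals $s_j$ times a function of the earlier moves. The final term $M$ of the sequence therefore satisfies

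$$M-1\text{ is a hedge},\qquad0\le M\le(1-g)/v_0.$$

In the repeated game, define

$$e_0:=0,\qquad e_i:=e_{i-1}M(s^i)+g(s^i),\quad i=1,\dots,K.$$

Then

$$h:=e_K-f=\sum_{i=1}^Ke_{i-1}\big(M(s^i)-1\big).$$

This is a hedge, because $e_{i-1}$ depends only on the repetitions before $i$.

Clearly $e_i\ge0$. If $e_{i-1}\le v_0^{-(i-1)}$, then

$$e_i\le v_0^{-i}\big(1-g(s^i)\big)+g(s^i)\le v_0^{-i}.$$

Hence $0\le f+h=e_K\le(1-1/K)^{-K}\le4$. ∎

## Appendix III: Proof of Lemma 3

*Choice of the times.* Let $t_0$ be the first integer with $\rho^{t_0}\le1/2$. Since $1/\tau_0$ is an integer and $\rho^{1/\tau_0}\le e^{-1}$, we have $t_0\le1/\tau_0$.

Given $s$, let $t_j$ be the first integer $t\ge t_{j-1}$ with $|\zeta_j^t-s_j|\le\theta_j$, and put $T=T(s):=t_d$. Note that $t_{j-1}$ depends only on $s_1,\dots,s_{j-1}$.

The phase of $\zeta_j^t$ advances by $\theta_j$ per step, so $t_j-t_{j-1}\le2\pi/\theta_j\le7/\tau_j$. By (8),

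$$T-t_{j-1}\le\frac{14}{\tau_j}\quad(1\le j\le d),\qquad T-t_j\le\frac{14\epsilon^2}{\tau_j}\quad(0\le j\le d).\tag{12}$$

In particular $T<2/\tau_0$. Moreover,

$$|\zeta_j^T-s_j|\le\theta_j(1+T-t_j)\le2\epsilon+28\epsilon^2\le3\epsilon.\tag{13}$$

Similarly, $0\le1/2-\rho^T\le\tau_0(1+T-t_0)\le\tau_0+14\epsilon^2$. This gives $1-a(T)\le\epsilon$.

*Free response.* By (6), (13), and the Lipschitz property of $f$,

$$|a(T)P(\theta T)-f(s)|\le1+3d\epsilon K+\epsilon K.$$

*Forced response.* Fix an input sequence with $|u_t|\le K^2$. For $j\in R$, define

$$b_j(s_1,\dots,s_{j-1}):=\operatorname{Re}Z_j(t_{j-1}),$$

and let $h$ be the hedge (4). By (10), (12), and (13),

$$\big|\operatorname{Re}\big(\zeta_j^TZ_j(T)\big)-s_jb_j\big|\le3\epsilon\cdot2K^2+4\beta_jK^2\cdot\frac{14}{\tau_j}=62\epsilon K^2.$$

Substituting these bounds into (11) yields

$$|y_T-f(s)-h(s)|\le1+67d\epsilon K^2\le2.\qquad∎$$

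## Appendix IV: Proof of Lemma 4

The bound $|u_t|\le K$ follows from $0\le a\le1$ and multilinearity. Write $h$ as in (4). The stake $b_j$ is the average of $s_jh(s)$ over $s_j,\dots,s_d$, so $|b_j|\le K$. Define

$$W_j(t):=a(t)\,b_j\big(\cos(\theta_1t),\dots,\cos(\theta_{j-1}t)\big).$$

Then $u_t=\sum_{j\in R}W_j(t)\cos(\theta_jt)$, with $W_j(0)=0$ and $|W_j|\le K$. By (8),

$$|W_j(t+1)-W_j(t)|\le K\Big(4\tau_0+\sum_{i=1}^{j-1}\theta_i\Big)\le8K\epsilon^2\tau_j.\tag{14}$$

Fix a resonator $i\in R$. By (9), $Z_i$ is the sum, over $j\in R$ and both choices of $\omega=\zeta_j^{\pm1}/\zeta_i$, of the solutions of

$$w(t+1)=(1-\beta_i)w(t)+\beta_iW_j(t)\omega^t,\qquad w(0)=0.$$

Put $G:=\beta_i/(\omega-1+\beta_i)$ and $r(t):=w(t)-GW_j(t)\omega^t$. Direct substitution gives

$$r(t+1)=(1-\beta_i)r(t)-G\omega^{t+1}\big(W_j(t+1)-W_j(t)\big),\qquad r(0)=0.$$

Together with (14), this implies

$$|r(t)|\le8K\epsilon^2\tau_j\,|G|/\beta_i.\tag{15}$$

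*The resonant term.* For $j=i$ and $\omega=1$, we have $G=1$. Then (15) gives $|w(t)-W_i(t)|\le8K\epsilon$.

*All other terms.* Let $\bar\tau:=\max\{\tau_i,\tau_j\}$. By (8), the argument of $\omega$ has absolute value between $(1-2\epsilon^2)\bar\tau$ and $4\epsilon$. Therefore

$$|\omega-1+\beta_i|\ge|\operatorname{Im}\omega|\ge\bar\tau/2,\qquad|G|\le2\beta_i/\bar\tau\le2\epsilon.$$

By (15), $|w(t)|\le2K\epsilon+16K\epsilon^2\le8K\epsilon$.

There are at most $2d$ terms, so $|Z_i(t)-W_i(t)|\le16dK\epsilon$. Summing over the resonators,

$$\Big|\sum_{i\in R}\operatorname{Re}\big(\zeta_i^tZ_i(t)\big)-u_t\Big|\le16d^2K\epsilon.$$

By (6) and (11), the error in the statement is at most $1+16d^2K\epsilon+K\epsilon\le2$. ∎

## Appendix V: Proof of Lemma 5

*Structure and size.* The matrix $A$ has the required block form, and $\|A\|\le\rho<1$. By (8), the angles $\langle k,\theta\rangle$ of the nonzero $k\in\Omega$ are distinct and lie in $(0,\pi)$. The resonators also have distinct angles in $(0,\pi)$, and their moduli satisfy $1-\beta_j<\rho^2<\rho$. Thus all eigenvalues of $A$ are distinct. Every mode has nonzero input and output coefficients, so the plant is controllable and observable.

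Each $\lambda$ is a product of at most $d+2$ complex rationals of bit length $O(d\log(1/\epsilon))$. All the data can therefore be computed in polynomial time. The $p_k$ enter only the initial state.

*Hedgeable case.* If $0\le f+h\le4$, then $|h|\le K$. Apply the input of Lemma 4. Before normalization, $|u_t|\le K$ and $|y_t|\le6$.

By (10), the resonator states are bounded by $2K$. Since $|P|\le K+1$, orthogonality of the cosines in (6) gives $|p_k|\le2(K+1)$. The source states are thus bounded by $8(K+1)+1\le12K$. After normalization, all constrained quantities are at most $12/K$ in absolute value.

It remains to reach the origin. Before normalization $|u_t|\le4K\rho^t$, so

$$\|x_t\|\le\rho^t\|x_0\|+4K\|B\|\,t\rho^{t-1}.\tag{16}$$

By controllability, the minimum-energy input steers any state to the origin in $n$ steps. The states, inputs, and outputs of this maneuver are linear in the starting state, with rational coefficients computable in polynomial time. We can therefore compute a polynomially bounded integer $b$ such that the maneuver satisfies (3) from every state of norm at most $2^{-b}$.

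Since $1/\tau_0$ has polynomial bit length, we can also compute a time $N_1\ge2/\tau_0$, of polynomial bit length, at which the right side of (16) is at most $2^{-b}$. Start the maneuver at $N_1$, put $N_0:=N_1+n$, and apply zero input afterwards.

*Unhedgeable case.* Suppose that a trajectory satisfies the input bound before time $N_0$. Before normalization, this means $|u_t|\le K^2$ for $t<N_0$. Later inputs do not affect the outputs at the times $T(s)<2/\tau_0\le N_0$, so Lemma 3 applies. It gives a play $s$ with $y_{T(s)}\ge K-2$. The normalized output at that time is at least $2(K-2)/K>1$. ∎

## Appendix VI: Proof of Lemma 6

*Error gain.* A Kalman decomposition and deadbeat pole placement on the controllable part require only rational linear algebra. They give, in polynomial time, a gain $K_f$ such that $A_f:=A+BK_f$ is Schur stable. The solution of $X-A_f^TXA_f=I$ is rational and has polynomial bit length. It satisfies

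$$\|A_f^j\|\le\|X\|^{1/2}\big(1-\|X\|^{-1}\big)^{j/2},\qquad\sum_{j\ge0}\|A_f^j\|\le2\|X\|^{3/2}.$$

Choose an integer $\Gamma\ge1$, of polynomial bit length, that bounds this sum and the norms of $[A\ B]$, $[C\ D]$, and $C+DK_f$. Put

$$\mu:=(1-\alpha^{-1})/2,\qquad\epsilon_z:=\mu/\Gamma^2.$$

*Local predictions.* Take a uniform rational grid in $\mathbb R^{n+m}$, with spacing of polynomial bit length, that has a point within distance $\epsilon_z/(2\Gamma)$ of every point. A *chain* is a sequence of grid points $(\hat x_t,\hat u_t)$ such that

$$C\hat x_t+D\hat u_t\le(1-\mu)\mathbf 1,\qquad\|\hat x_0-x_{\rm init}\|\le\epsilon_z,\qquad\|\hat x_{t+1}-A\hat x_t-B\hat u_t\|\le\epsilon_z.$$

In case (T), round a trajectory satisfying (3) to the grid. Each constraint row changes by at most $\epsilon_z/2\le\mu$, and $\alpha^{-1}+\mu=1-\mu$. Each mismatch is at most $(1+\Gamma)\epsilon_z/(2\Gamma)\le\epsilon_z$. So an infinite chain exists.

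*Consolidated prediction.* Conversely, given an infinite chain, apply $u_t:=\hat u_t+K_f(x_t-\hat x_t)$ to (1). The error $x_t-\hat x_t$ evolves under $A_f$, driven by the mismatches, so its norm is at most $\Gamma\epsilon_z$. Each constraint row changes by at most $\Gamma^2\epsilon_z=\mu$. Hence (2) holds forever, which excludes case (I).

*Search.* The bounded polytope in Assumption 1 has vertices of polynomial bit length. It therefore contains at most $2^b$ grid points, for a polynomially bounded $b$. An infinite chain exists exactly when a chain with $2^b+1$ points exists, since such a chain repeats a point. A nondeterministic machine can guess it point by point, storing two points and a counter. Savitch's theorem, NPSPACE $=$ PSPACE [17], completes the proof. ∎

## Appendix VII: Proof of Theorem 3

We need a set $\Omega$ that does not depend on $w$. Bits are written as signs, so a parity of bits is a monomial. We use three standard results.

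- **Interactive proofs** [20], [17]. For words of length $K$, there is a game with polynomially many moves $\xi$ and a polynomial-size circuit $V(w,\xi)$. If $w\in\mathcal L$, some strategy makes $V$ accept with probability one. Otherwise, every strategy makes it accept with probability at most $2^{-K}$.
- **Linear codes** [17]. There are injective binary linear encodings $E$ of polynomial length and constant relative distance.
- **Assignment testers** [21], [22]. A circuit with input $v$ can be converted into a polynomial-size 3-CNF formula in $v$ and auxiliary variables $\psi$. If the circuit accepts $v$, some $\psi$ satisfies all the clauses. If $v$ has relative distance at least $\delta$ from every accepted input, then every $\psi$ violates at least a fraction $\gamma\delta$ of the clauses, for an absolute constant $\gamma>0$.

*The game.* Apply the assignment tester to the circuit that accepts exactly the codewords $E(w,\xi)$ for which $V(w,\xi)$ accepts. Append $\psi$ to the game as final moves of the player. Let $g_0(w,\xi,\psi)$ be the fraction of clauses satisfied by $(E(w,\xi),\psi)$.

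There is a constant $\eta'>0$ such that $g_0\le1-\eta'$ whenever $V$ rejects. Put

$$r:=\lceil\ln(2K)/\eta'\rceil,\qquad g_w(\xi,\psi):=g_0(w,\xi,\psi)^r.$$

If $w\in\mathcal L$, then $\operatorname{val}(g_w)=1$. Otherwise, $\operatorname{val}(g_w)\le2^{-K}+(1-\eta')^r\le1/K$.

Define $f_w$ from $g_w$ by (5). The number $d=K^{O(1)}$ of moves and the coin set $R$ do not depend on $w$.

*A bound on the coefficients.* Every literal of the formula is, up to sign, a monomial in $(w,\xi,\psi)$. The indicator of a clause is one minus a product of factors $(1\pm\text{monomial})/2$. Its multilinear coefficients thus have absolute sum at most $2$, and the same holds for $g_0$. This absolute sum is submultiplicative. By (7),

$$f_w(\cos\varphi)=\sum_{J,k}c_{J,k}\,w_J\cos\langle k,\varphi\rangle,\qquad\sum_{J,k}|c_{J,k}|\le\Lambda:=K2^r=K^{O(1)},$$

where $J\subseteq\{1,\dots,K\}$, $k\in\{-1,0,1\}^d$, and the $c_{J,k}$ do not depend on $w$.

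*Sampling.* Draw the function $\Lambda\operatorname{sign}(c_{J,k})\,w_J\cos\langle k,\varphi\rangle$ with probability $|c_{J,k}|/\Lambda$, and the zero function with the remaining probability. Let $P_w(\varphi)$ be the average of $H$ independent draws. For fixed $(w,\varphi)$, Hoeffding's inequality gives

$$\Pr\big[\,|P_w(\varphi)-f_w(\cos\varphi)|>1/2\,\big]\le2e^{-H/(8\Lambda^2)}.$$

The difference $P_w(\varphi)-f_w(\cos\varphi)$ is $2\pi$-periodic and $2\Lambda$-Lipschitz in each coordinate of $\varphi$. Take a uniform grid with $14d\Lambda$ points per coordinate. Every $\varphi$ is within $1/(4d\Lambda)$ of a grid point in each coordinate, and moving to that point changes the difference by at most $1/2$.

By a union bound, the probability that (6) fails for some $w$ is at most

$$2^{K+1}(14d\Lambda)^d\,e^{-H/(8\Lambda^2)}.$$

This is less than one for some $H=K^{O(1)}$. Fix a sample for which (6) holds for every $w$.

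*The plant.* Let $\Omega$ consist of the sampled vectors $k$, with the sign convention of Section IV. Each coefficient $p_k$ is $\Lambda/H$ times a signed sum of at most $H$ monomials in $w$. It is therefore computed by a polynomial-size circuit, and so is the initial state $x(w)$.

The plant of Lemma 5 does not depend on $w$, and $n=K^{O(1)}$. Hence $K/12\ge\sqrt K\ge n^{c'}$ for some constant $c'>0$. Lemmas 2 and 5 give the two implications of the theorem.

Finally, composing $w\mapsto x(w)$ with polynomial-size separating circuits would place $\mathcal L$, and hence all of PSPACE, in P/poly. ∎
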